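# Diffusion-Based Disentanglement by the Chain Rule: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Can Diffusion Models Disentangle? A Theoretical Perspective* states that a diffusion voice converter with a narrow bottleneck and a small score matching loss separates content from speaker and preserves content under conversion. We derive both conclusions from one relative entropy estimate and the chain rule. The proof needs no estimate of the sampler's reconstruction error, no verification of Novikov's condition, and only one of the two training losses. It also allows the sampler to stop early. This matters because, as we show, the hypotheses can be met with early stopping and cannot be met without it.

## 1 Introduction

A diffusion model (DM) generates data by reversing a noising process with a learned score (Song et al., 2021b). In voice conversion (VC), the score also receives a speaker embedding, which is exchanged at inference time (Popov et al., 2022). Theorem 1 of Anonymous (n.d.), which we call *the source*, explains when this works. It bounds the information shared by the bottleneck and the embedding, and the distance between converted and real speech with the same content.

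The source's proof follows the generated trajectory. It appeals to Novikov's condition, changes measure, compares the trajectory with an Ornstein–Uhlenbeck process, and uses a second loss to bound the mean squared reconstruction error. A separate argument then passes from converted speech to self-reconstructed speech to real speech by triangle inequalities. This raises a question: *does the generated trajectory have to be analyzed at all?*

It does not. We work with a *true* noisy copy $\tilde X$ of the utterance, whose distance from the utterance is known from the noise schedule. Girsanov's theorem says that the decoder predicts the law of $\tilde X$ from the bottleneck and the speaker alone. One application of the chain rule turns this into disentanglement, and another turns it into semantic matching. The argument is in Appendices B.1 and B.2.

We prove the theorem for a sampler stopped at a noise time $\delta\ge0$, where $\delta=0$ is the source's statement. The proof also reveals that the hypotheses are inconsistent at $\delta=0$, so the printed theorem is true but vacuous (Appendix C). Our argument does not rely on that inconsistency, and for $\delta>0$ we give a model that satisfies the hypotheses (Appendix D).

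## 2 Diffusion-based content-speaker disentanglement

An utterance $X\in\mathbb R^d$ has content $Z$, speaker $G$ and auxiliary variable $A=a(X)$. All variables take values in standard Borel spaces, $P_U$ is the law of $U$, and logarithms are natural.

**Assumption 1.** *The variables $Z$ and $G$ are independent, $X$ has a density with finite entropy $h(X)$, and for some $\epsilon_\psi>0$,*
$$I(Z,G;X)\le h(X)+\epsilon_\psi-\tfrac12\log\big((2\pi e)^d\epsilon_\psi^2\big).$$

The noising process is
$$\mathrm dX_t=f(X_t,A,t)\,\mathrm dt+\nu(t)\,\mathrm dB_t,\qquad X_0=X,\qquad f(x,a,t)=\tfrac{\nu^2(t)}2\big(\mu(a,t)-x\big).\tag{1}$$
Here $B$ is independent of $(Z,G,X)$, and $\nu$ is continuous and positive on $[0,T]$ with maximum $\bar\nu$. Let $q_{t|0}(\cdot|X)$ be the Gaussian density of $X_t$ given $X$.

Write $s_t(x,g,a):=s_\theta(z_{\phi,t}(x),g,a,t)$ for the trained network, including its encoder. The speaker embedding $\hat G=(\hat G_t)$ may depend on time. For a fixed $\delta\in[0,T)$, the conditional score matching loss is
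$$L_{\rm cmatch}:=\int_\delta^T\mathbb E\big\|s_t(X_t,\hat G_t,A)-\nabla\log q_{t|0}(X_t|X)\big\|^2\,\mathrm dt.\tag{2}$$

Given a speaker input $V=(V_t)$, the sampler solves
$$\mathrm dY_u=\big[-f(Y_u,A,t)+\nu^2(t)s_t(Y_u,V_t,A)\big]\mathrm du+\nu(t)\,\mathrm dB^\leftarrow_u,\qquad t=T-u,\quad Y_0=X_T,\tag{3}$$
and returns $Y_{T-\delta}$. Like the source, we take this equation to be well posed. By this we mean that it has a strong solution, pathwise unique up to any stopping time.

An *implicit bottleneck* is a variable $\zeta$ through which the output depends on the utterance:
$$Y_{T-\delta}=\hat\psi(\zeta,V,B^\leftarrow).\tag{4}$$
Here $\hat\psi$ is deterministic, and $B^\leftarrow$ is independent of $(S,V)$, where
$$S:=(Z,G,X,X_T,\zeta,\hat G).$$
This is the source's Definition 1 and Equation 13. Given $(S,V)$, the output therefore has a law $K_{\zeta,V}$ that depends only on $(\zeta,V)$.

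For conversion, take independent copies $S^1,S^2$ of $S$. The converted speech $X^{1\to2}$ has conditional law $K_{\zeta^1,\hat G^2}$.

### 2.1 General case

**Definition 1.** Two variables are *$\epsilon$-disentangled* if their mutual information is at most $\epsilon$.

**Definition 2.** Let $D(z):=d_{\rm TV}(P_{X^{1\to2}|Z^1=z},P_{X_\delta|Z=z})$. The VC is *$\epsilon$-semantically matched* if $\max_zD(z)\le\epsilon$.

**Assumption 2.** *The trained model satisfies the following.*

1. *It has an implicit bottleneck $\zeta$ with $I(\zeta;X)\le I(Z;X)+\epsilon_Z$, and $\zeta-X-G$ and $\zeta-X-\hat G$ are Markov chains.*
2. *$I(\hat G;X)\le I(G;X)+\epsilon_G$, and $\mathbb E\|\hat G_t-G\|^2\le\epsilon_G^2$ for all $t$.*
3. *$L_{\rm cmatch}\le\epsilon_{\rm score}^2$.*
4. *$I(Z;G|\zeta)\le\epsilon_T$.*
5. *$s_t(x,g,a)$ is $C_{\rm score}$-Lipschitz in $g$.*

Define
$$\eta:=\frac{\bar\nu^2}{2}\big(\epsilon_{\rm score}+2C_{\rm score}\sqrt T\,\epsilon_G\big)^2,\qquad \rho^2:=\frac1d\,\mathbb E\|X_\delta-X\|^2.\tag{5}$$

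**Theorem 1.** *Let Assumptions 1–2 hold. Suppose that $\delta=0$ or, more generally, that*
$$e^{2\eta}\rho^d\le(\epsilon_{\rm score}+\epsilon_G)T.\tag{6}$$
*Then $\zeta$ and $\hat G$ are $\epsilon_D$-disentangled and $\mathbb E\,D(Z)^2\le(\epsilon_T+\epsilon_D)/2$, where*
$$\epsilon_D:=\epsilon_\psi+\epsilon_Z+\epsilon_G+\log\frac{(\epsilon_{\rm score}+\epsilon_G)T}{\epsilon_\psi}.\tag{7}$$
*If every value of $Z$ has probability at least $p_{\min}>0$, the VC is $\epsilon_M$-semantically matched, and hence $\sqrt{\epsilon_M}$-semantically matched, for*
$$\epsilon_M:=\sqrt{(\epsilon_T+\epsilon_D)/(2p_{\min})}.$$

The source asserts Equation 7 up to constants, with matching error $O(\sqrt{\epsilon_M}+\epsilon_{\rm score})$. Equation 6 is automatic at $\delta=0$. It also holds if $\rho\le\min\{1,\epsilon_{\rm score}\}$ and $2\eta\le\log T$. The source likewise chooses its auxiliary noise level below $\epsilon_{\rm score}$.

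**Remark 1 (conventions).** Where the source's statement is informal, we follow its proof.

- Its Appendix B.2 uses the two Markov chains in item 1.
- Its Appendix A draws both utterances from the training law and divides by the smallest probability of a content-speaker pair. We need a smallest probability only for the content, and only for the maximum over $z$.
- Its Appendix B uses the drift in Equation 3, the exact conditional score, and an integral over time. If the loss is a time average, replace $\epsilon_{\rm score}$ by $\sqrt T\epsilon_{\rm score}$ in $\eta$.
- Its Assumption 1 prints $\epsilon_\psi$ inside the logarithm, whereas its proof uses $\epsilon_\psi^2$. The printed form implies ours if $\epsilon_\psi\le1$. Otherwise it adds $\frac12\log\epsilon_\psi\le\epsilon_\psi$ to $\epsilon_D$.

Finiteness of $h(X)$ follows from the source's predictivity and second moment assumptions.

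**Remark 2 (unused hypotheses).** We do not use the source's second loss $L_{\rm rematch}$, its Markov chain $Y-Z-X-G$, boundedness or isotropy of the speaker law, or Lipschitz continuity of the true score.

## 3 Related works

**Disentangled representation learning.** Qian et al. (2019) showed that accurate reconstruction through a narrow bottleneck leaves no room for speaker information. The source carries this idea to DMs. We keep its information accounting, its use of maximum entropy, its Lipschitz exchange of $\hat G$ and $G$, and its expansion of $I(Z,\zeta;G)$. Our change is to run the argument on a resampled true path. The later version by Wang et al. (2025) also uses a positive noise time, a smoothed target and no rematching loss. Its theorems have different hypotheses and conclusions, and the source's proof is the only earlier one we know of for the present statement.

**Diffusion model theory.** Bounding relative entropy by score error through Girsanov's theorem is standard (Song et al., 2021a; Chen et al., 2023). So is the localization that avoids Novikov's condition (Lehec, 2013; Lacker, 2023). Closest to our method are Theorems 2 and 3 of Kim et al. (2025), where a bridge score matching loss controls both the information in a latent code and the generation error. Those theorems do not treat an exchange of speakers. The blow-up of the denoising loss near time zero is a familiar reason for truncation (Kim et al., 2022).

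**Chain rule decompositions.** Extracting a mutual information term from a relative entropy is also standard (Hoffman & Johnson, 2016). Bach et al. (2026) use such a decomposition, followed by data processing through a decoder, to study style leakage. The second half of our main proof has the same form.

## 4 Conclusion

Disentanglement and semantic matching follow from the same fact: the bottleneck and the speaker predict the law of a noisy copy of the utterance. Using that fact directly removes the trajectory analysis and the second loss, and it bounds the conversion error in relative entropy jointly with the target speaker.

## References

Anonymous. Can diffusion models disentangle? A theoretical perspective. Manuscript under double-blind review, n.d.

B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Processes and their Applications*, 12, 1982.

D. Bach, H. Nguyen Hong, and C. Do. Marginal matching does not license factorized sampling: Auditing conditional style leakage in factorized generative models. arXiv:2608.05243, 2026.

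S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. In *ICLR*, 2023.

M. D. Hoffman and M. J. Johnson. ELBO surgery: Yet another way to carve up the variational evidence lower bound. In *NeurIPS Workshop on Advances in Approximate Bayesian Inference*, 2016.

D. Kim, S. Shin, K. Song, W. Kang, and I.-C. Moon. Soft truncation. In *ICML*, 2022.

Y. Kim, K. Lee, M. Park, B. Na, and I.-C. Moon. Diffusion bridge autoencoders for unsupervised representation learning. In *ICLR*, 2025. arXiv:2405.17111.

D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probability and Mathematical Physics*, 4, 2023. arXiv:2105.02983.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013. arXiv:1006.3028.

V. Popov, I. Vovk, V. Gogoryan, T. Sadekova, M. Kudinov, and J. Wei. Diffusion-based voice conversion with fast maximum likelihood sampling scheme. In *ICLR*, 2022.

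K. Qian, Y. Zhang, S. Chang, X. Yang, and M. Hasegawa-Johnson. AutoVC: Zero-shot voice style transfer with only autoencoder loss. In *ICML*, 2019.

Y. Song, C. Durkan, I. Murray, and S. Ermon. Maximum likelihood training of score-based diffusion models. In *NeurIPS*, 2021a.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *ICLR*, 2021b.

L. Wang, M. J. Mirza, Y. Gong, Y. Gong, J. Zhang, B. H. Tracey, K. Placek, M. Vilela, and J. R. Glass. Can diffusion models disentangle? A theoretical perspective. In *NeurIPS*, 2025. arXiv:2504.00220.

# Appendix

## A Proof of Theorem 1

Theorem 1 follows from two sharper bounds, which do not require Equation 6.

**Theorem 2.** *Under Assumptions 1–2,*
$$\max\{I(\zeta;\hat G),I(\zeta;G)\}\le\epsilon_\psi+\epsilon_Z+\epsilon_G+\eta+\log(\rho^d/\epsilon_\psi),\tag{8}$$
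$$D_{\rm KL}\big(P_{Z,G,X_\delta}\,\|\,P_{Z^1,G^2,X^{1\to2}}\big)\le I(\zeta;G)+\epsilon_T+\eta.\tag{9}$$

By Equation 6, the right side of Equation 8 is at most $\epsilon_D-\eta$. This proves disentanglement and bounds the right side of Equation 9 by $\epsilon_T+\epsilon_D$.

Discard the speaker coordinate in Equation 9. The two laws have the same content marginal, so Pinsker's inequality, applied conditionally on the content, gives
$$2\,\mathbb E\,D(Z)^2\le\epsilon_T+\epsilon_D.$$
Finally, $p_{\min}D(z)^2\le\mathbb E\,D(Z)^2$ gives $D(z)\le\epsilon_M$. Since $D(z)\le1$, also $D(z)\le\sqrt{\epsilon_M}$. ∎

## B Proof of Theorem 2

Besides textbook information inequalities, we use two standard facts.

**Time reversal** (Anderson, 1982). Given $(X,X_T)$, the path $(X_{T-u})$ is a weak solution of Equation 3 with $s_t$ replaced by $\nabla\log q_{t|0}(\cdot|X)$. This is the Ornstein–Uhlenbeck bridge equation. It holds up to $u=T$, since the score has expected norm $O(t^{-1/2})$.

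**Girsanov bound** (cf. Lehec, 2013, Proposition 1; Lacker, 2023, Lemma 4.4). Let $Y$ solve a well-posed equation $\mathrm dY=b(Y,u)\,\mathrm du+\nu\,\mathrm dB$ on a bounded interval. Let $Y'$ start at the same point and solve this equation with an additional progressively measurable drift $\nu w_u$. Then
$$D_{\rm KL}(P_{Y'}\|P_Y)\le\tfrac12\,\mathbb E\int\|w_u\|^2\,\mathrm du.\tag{10}$$

We recall why no exponential moment is needed. Assume the right side is finite, and obtain $w^n$ by switching $w$ off when $\int\|w\|^2$ reaches $n$. By Girsanov's theorem, $B+\int w^n$ is Brownian under an equivalent measure $Q_n$ with $D_{\rm KL}(P\|Q_n)=\frac12\mathbb E\int\|w^n\|^2$. The solution $Y^n$ driven by this process has law $P_Y$ under $Q_n$, so data processing gives the bound for $Y^n$. By uniqueness, $P(Y^n\ne Y')\to0$, and lower semicontinuity gives Equation 10.

**Lemma 1.** *Let $V$ be a speaker input with $\mathbb E\|V_t-G\|^2\le\epsilon_G^2$ for all $t$. There is a variable $\tilde X$ such that $(Z,G,X,\tilde X)$ has the law of $(Z,G,X,X_\delta)$ and*
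$$\mathbb E\,D_{\rm KL}\big(P_{\tilde X|S,V}\,\|\,K_{\zeta,V}\big)\le\eta.\tag{11}$$

### B.1 Proof of Lemma 1

Given $(S,V)$, draw a fresh path $(\tilde X_t)$ from the law of the noising process conditioned on its endpoints $(X,X_T)$. Put $\tilde X:=\tilde X_\delta$. Since $B$ is independent of $(Z,G,X)$, the fresh path and the original path have the same joint law with $(Z,G,X)$.

Conditionally on $(S,V)$, the reversed fresh path and the sampler both start at $X_T$, and their equations differ only in the score. By Equation 10 and data processing, the left side of Equation 11 is at most
$$\frac{\bar\nu^2}2\int_\delta^T\mathbb E\big\|s_t(\tilde X_t,V_t,A)-\nabla\log q_{t|0}(\tilde X_t|X)\big\|^2\,\mathrm dt.$$

In this error, replace $V_t$ by $G$, then $\tilde X_t$ by $X_t$, then $G$ by $\hat G_t$. The middle step preserves the $L^2(\mathrm dt\otimes P)$ norm. Each of the other two changes it by at most $C_{\rm score}\sqrt T\epsilon_G$. The final norm is $\sqrt{L_{\rm cmatch}}\le\epsilon_{\rm score}$, which proves Equation 11. ∎

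### B.2 Main proof

**Disentanglement.** Apply Lemma 1 with $V=\hat G$ or $V=G$. The Markov chain $\zeta-X-V$ gives $I(V;X)=I(\zeta;V)+I(V;X|\zeta)$. Hence, by the chain rule,
$$I(\zeta;V)+I(X;\zeta,V,\tilde X)=I(\zeta;X)+I(V;X)+I(X;\tilde X|\zeta,V).\tag{12}$$

Assumption 2 and the independence of $Z$ and $G$ give
$$I(\zeta;X)+I(V;X)\le I(Z;X)+I(G;X)+\epsilon_Z+\epsilon_G\le I(Z,G;X)+\epsilon_Z+\epsilon_G.$$
The left side of Equation 11 equals $I(S;\tilde X|\zeta,V)+\mathbb E\,D_{\rm KL}(P_{\tilde X|\zeta,V}\|K_{\zeta,V})$, and $S$ contains $X$. Thus
$$I(X;\tilde X|\zeta,V)\le\eta.$$
Since $\mathbb E\|X-\tilde X\|^2=d\rho^2$, the Gaussian maximum entropy inequality gives
$$I(X;\zeta,V,\tilde X)\ge h(X)-h(X-\tilde X)\ge h(X)-\tfrac d2\log(2\pi e\rho^2).\tag{13}$$
For $\rho=0$ this reads $I(X;X)=\infty$, which holds because $X$ has a density. Substituting these three bounds and Assumption 1 into Equation 12 proves Equation 8.

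**Semantic matching.** Now draw $V$ from $P_{\hat G|G}$, independently of $S$ given $G$, and apply Lemma 1. The tuple $(Z^1,\zeta^1,G^2,\hat G^2,X^{1\to2})$ is generated by $P_{Z,\zeta}\otimes P_{G,V}$ followed by $K$. The chain rule therefore gives
$$D_{\rm KL}\big(P_{Z,\zeta,G,V,\tilde X}\,\|\,P_{Z^1,\zeta^1,G^2,\hat G^2,X^{1\to2}}\big)=I(Z,\zeta;G,V)+\mathbb E\,D_{\rm KL}\big(P_{\tilde X|Z,\zeta,G,V}\,\|\,K_{\zeta,V}\big).$$
By the choice of $V$, the first term is
$$I(Z,\zeta;G)=I(\zeta;G)+I(Z;G|\zeta)\le I(\zeta;G)+\epsilon_T.$$
The second is at most $\eta$, by Equation 11 and convexity of relative entropy. Discarding the bottleneck and embedding coordinates proves Equation 9. ∎

**Remark 3.** In Equation 13, any function $F$ of $(\zeta,V,\tilde X)$ may be subtracted from $X$ in place of $\tilde X$. The bound on $I(\zeta;V)$ then holds with $\rho^2=\mathbb E\|X-F\|^2/d$.

## C The case without early stopping

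At $\delta=0$, the left side of Equation 12 is infinite and the right side is finite. Assumptions 1–2 therefore cannot hold together, and neither can the source's stronger hypotheses.

This does not depend on our reading of Equation 4. Let $\hat X$ be the output with input $\hat G$. Without any bottleneck, the proof of Lemma 1 gives $D_{\rm KL}(P_{X,X}\|P_{X,\hat X})\le\eta$, so $P(\hat X=X)\ge e^{-\eta}$. The diagonal is null under $P_X\otimes P_{\hat X}$, so $I(X;\hat X)=\infty$. Yet the data processing step in the source's Equation 39, together with $\zeta-X-\hat G$, gives
$$I(X;\hat X)\le I(X;\zeta,\hat G)\le I(X;\zeta)+I(X;\hat G)<\infty.$$

In particular, the printed statement also holds, vacuously, for continuous content and for a different speaker law at inference. For $\delta>0$ we claim only what Theorems 1 and 2 state: inference uses the training law, and for continuous content the matching bound is an average over $z$.

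## D Example with early stopping

Let $d=2$, $\nu=\sqrt2$, $\mu=0$ and $\sigma_t^2=1-e^{-2t}$. For small $r>0$, choose $\delta$ with $\sigma_\delta^2=r$ and put $T=1/r$. Let $Z,G$ be independent uniform signs, and let $X=(Z,G)+r\Xi$ with $\Xi$ an independent standard Gaussian vector. Set
$$A=\operatorname{sign}X(1),\qquad\hat G=G,\qquad\zeta=(A,X_T),\qquad s_t(x,g,a)=\frac{e^{-t}(a,g)-x}{\sigma_t^2}.$$

The sampler is a linear equation, and Equation 4, the Markov chains and the Lipschitz condition all hold. The remaining parameters are as follows.

- We have $\epsilon_G=0$. Also $\epsilon_T=0$, because $(Z,A,X_T(1))$ is independent of $(G,X_T(2))$.
- Since $h(X|Z,G)=\log(2\pi er^2)$, we may take $\epsilon_\psi=r^2$.
- Since $I(\zeta;X)\le\log2+I(X_T;X)$, we may take $\epsilon_Z=H(Z|X)+I(X_T;X)$, which tends to $0$ with $r$.
- Since $A$ is the sign nearest to $X(1)$, we have $\mathbb E\|X-(A,G)\|^2\le2r^2$. Hence $L_{\rm cmatch}\le2r^2\int_\delta^Te^{-2t}\sigma_t^{-4}\,\mathrm dt\le r$, and we may take $\eta=\epsilon_{\rm score}^2=r$.

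Finally, $\rho^2=r+O(r^2)$, so Equation 6 holds for small $r$.

The logarithmic term in the source's $\epsilon_D$ is large in this example, but the proof gives more. Remark 3 with $F=(A,G)$ yields $I(\zeta;G)\le r^2+\epsilon_Z+r$. Equation 9 then bounds the conversion divergence by $r^2+\epsilon_Z+2r$. Both bounds tend to zero as $r\to0$.
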